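# One Denoising Step Is Optimal for Anomaly Detection up to $e^{o(\sqrt d)}$ Modes, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem asserts that, for Gaussian mixture data, one denoising step gives a higher anomaly detection AUROC than any multi-step reconstruction. We show that its hypothesis of *prototype fidelity* holds only for a single Gaussian, and we settle the question for true mixtures without any assumption on the trajectories. Consider a mixture in $\mathbb R^d$ with arbitrary means and smallest weight $e^{-H}$. We prove that no Euler schedule beats one step by more than $O(\sqrt H/d^{1/4})$ in AUROC, for any additive anomaly, and that this rate is exact. One step is strictly better over an explicit range of anomaly strengths, which recovers the earlier theorem when $H=0$. The threshold $H\asymp\sqrt d$ is sharp for every fixed multi-step schedule: above it, that schedule can detect perfectly while one step performs at chance. The main tool is a free-energy inequality that holds along every Euler trajectory, uniformly in the schedule.

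## 1 Introduction

A diffusion-based anomaly detector adds noise to a test sample, denoises it with a model of normal data, and reports the reconstruction error. The paper *Diffusion Models Are Secretly One-Step Anomaly Detectors* (Anonymous, 2026), hereafter ODD, documents that one denoising step often works best. Its main result, Theorem 4.7, explains this *one-step optimality* for Gaussian mixtures: further steps leak more of the anomaly into the reconstruction and lower the AUROC.

That theorem assumes that the responsibility-weighted average of the component means equals the mean that generated the sample. This makes the reconstruction affine and removes all competition between components. In a true mixture, components overlap, an anomaly can land between them, and later steps can resolve an ambiguity that the first step leaves open. We therefore ask: *for which mixtures is one step optimal, and how much can further steps gain?*

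We answer both questions in the model of ODD. Our contributions are:

- We prove one-step optimality for arbitrary means and arbitrary schedules, up to an explicit error, with strict inequality over an explicit range. Neither trajectory assumption of ODD is needed, and no separation condition replaces them.
- We determine the worst-case gain of multi-step denoising up to a constant factor.
- We locate the number of modes at which one-step optimality breaks down, for every multi-step schedule.

## 2 Preliminaries and Problem Setup

### 2.1 Problem Statement

**Data model.** Normal data follow $\sum_{j=1}^M w_j\mathcal N(\mu_j,\lambda I_d)$. Put

$$H:=\log\frac1{\min_j w_j},\qquad \kappa:=\frac{\sqrt H}{d^{1/4}}.$$

Thus $H\ge\log M$, with equality for equal weights. A test sample is $x=u+\sqrt\lambda Z$ with $Z\sim\mathcal N(0,I_d)$. Its *center* is $u=\mu_J$ if it is normal and $u=\mu_J+a$ if it is anomalous, where $J\sim w$. The anomaly $a$ may be fixed, as in ODD. It may also be random and depend on $J$, provided $(J,a)$ is independent of $Z$.

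**Detector.** Fix $\tau\in(0,1)$ and a schedule $\Pi=(\tau=t_0>\dots>t_K=0)$. Starting from $x_\tau=(1-\tau)x+\tau\epsilon$, with independent $\epsilon\sim\mathcal N(0,I_d)$, the detector iterates

$$x_{t_{k+1}}=x_{t_k}-(t_k-t_{k+1})\,v^\star(x_{t_k},t_k),\qquad v^\star(x,t)=\frac{x-\mathbb E[x_0\mid x_t=x]}{t},$$

where $v^\star$ is the optimal velocity for normal data. The score is $S=\|x-x_{t_K}\|^2$. We write $\mathrm{AUROC}_\Pi$ for the probability that an anomalous score exceeds an independent normal score, with ties counted as one half. The one-step schedule is $\Pi_1$.

**Conventions.** From now on, samples, means and anomalies are measured in units of $\sqrt\lambda$. Set

$$\sigma_k=\frac{t_k}{(1-t_k)\sqrt\lambda},\qquad \nu_k=1+\sigma_k^2,\qquad \sigma=\sigma_0,\qquad \nu=\nu_0 .$$

Unless stated otherwise, positive constants $c,C$ depend **only on $\sigma$** and may change from line to line. The standard normal distribution function and density are $\Phi$ and $\phi$.

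### 2.2 Reconstruction with the Optimal Velocity

Let $y_k=x_{t_k}/(1-t_k)$, so that $y:=y_0=u+\zeta$ with $\zeta=Z+\sigma\epsilon$. The responsibilities at step $k$ and their mean are

$$p_k(j)\propto w_j e^{-\|y_k-\mu_j\|^2/(2\nu_k)},\qquad m_k=\sum_j p_k(j)\mu_j .$$

Define

$$q_k=\frac{1+\sigma_k\sigma_{k+1}}{\nu_k},\quad \ell_k=\prod_{i<k}q_i,\quad \rho_k=\frac1{\ell_k}-1,\quad \bar m_k=\sum_{i<k}\frac{\rho_{i+1}-\rho_i}{\rho_k}\,m_i,$$

with $\bar m_0:=m_0$. Then $\ell_K$ is the leakage coefficient of ODD, and we call $\bar m:=\bar m_K$ the prototype. Finally, let $\theta=\sigma/\rho_K$ and $s=s_\Pi=\sqrt{1+\theta^2}$.

**Lemma 2.1 (Form of the score).** *We have*

$$y_k=\ell_ky+(1-\ell_k)\bar m_k,\qquad \nu_k/\nu\le\ell_k\le\sqrt{\nu_k/\nu}. \tag{1}$$

*Moreover $1/\sigma\le\theta\le C$, and $\theta=1/\sigma$ exactly when $K=1$. The score is a positive deterministic multiple of*

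$$T=\big\|\xi+(u-\bar m)/s\big\|^2,\qquad\text{where}\quad \zeta=\alpha\xi+\alpha'\xi'. \tag{2}$$

*Here $\xi,\xi'$ are independent standard Gaussian vectors, $\alpha=(1-\theta\sigma)/s\le0$, $\alpha'\ge1$, and $\alpha^2+\alpha'^2=\nu$.*

**Remarks.** See Appendix A.1 for the proof, which is the leakage calculation of ODD with the nonlinear term $\bar m$ retained. We write $s_1^2=1+\sigma^{-2}$ for the one-step value. The *leakage gap* $\eta_\Pi:=1-s_1^2/s_\Pi^2$ lies in $(0,1)$ whenever $K\ge2$.

## 3 Findings: The Range of One-Step Optimality

Let $\mathcal G_\Pi(d,H)$ be the supremum of $\mathrm{AUROC}_\Pi-\mathrm{AUROC}_{\Pi_1}$ over all anomalies and all mixtures in $\mathbb R^d$ with weights at least $e^{-H}$.

**Finding 1: Detection is governed by the distance to the nearest mean.** Let

$$\delta:=\min_j\|\mu_J+a-\mu_j\|.$$

Up to $O(\kappa)$, the single-Gaussian formula with $\|a\|$ replaced by $\delta$ gives the AUROC of one step. It also bounds the AUROC of every other schedule from above (Theorem 4.4).

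**Finding 2: The largest possible gain from iteration has an exact order.** For all sufficiently large $d$ and all $H\ge\log2$, Theorems 4.5 and 5.1 give

$$\sup_\Pi\mathcal G_\Pi(d,H)\asymp\min\Big\{1,\frac{\sqrt H}{d^{1/4}}\Big\}.$$

**Finding 3: Every schedule has the same threshold.** For each fixed $\Pi$ with $K\ge2$, Theorems 4.5 and 5.2 give

$$\mathcal G_\Pi(d,H_d)\to0\quad\Longleftrightarrow\quad H_d=o(\sqrt d).$$

## 4 Understanding One-Step Optimality for Mixtures

We first explain why prototype fidelity must be removed (§4.1). We then control trajectories without it (§4.2) and pass to the AUROC (§4.3).

### 4.1 What Prototype Fidelity Requires

**Proposition 4.1 (Fidelity forces a single Gaussian).** *If $\bar m=\mu_J$ almost surely on normal samples, as in Assumption 4.4 of ODD, then all means coincide.*

*Proof.* All responsibilities are positive, so $\bar m$ is a convex combination giving positive weight to every mean. Unless all means coincide, it is never an extreme point of their convex hull. But $\mu_J$ is an extreme point with positive probability. □

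### 4.2 Controlling the Reconstruction Trajectory

Let $V=\sum_jp_0(j)\|\mu_j-m_0\|^2$ measure the ambiguity left by the first step. It turns out to control all later steps.

**Lemma 4.2 (Free-energy inequality).** *Let $g_j=\|y-\mu_j\|^2-\min_i\|y-\mu_i\|^2$. For every $y$, every schedule and every $k<K$,*

$$\sum_jp_0(j)g_j\le2\nu H,\qquad \sum_jp_k(j)g_j\le\sigma^2V+4\nu^3H .$$

**Remarks.** The proof is in Appendix A.2. The inequality is deterministic and allows the trajectory to switch components. Its constants do not depend on the number of steps, the dimension, or the distances between means.

Now fix any center $u$ and let $\delta=\min_j\|u-\mu_j\|$. Let $e_j$ be the unit vector along $u-\mu_j$, or zero if $u=\mu_j$. Put

$$N=\sqrt H+\max_j|\langle e_j,\xi\rangle|+\max_j|\langle e_j,\xi'\rangle|,\qquad \mathcal E=V+\delta N+N^2,\qquad G=\frac{\|\xi\|^2-d}{\sqrt{2d}}.$$

**Lemma 4.3 (Score bounds).** *Let $M\ge2$.*

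1. *For every schedule, $T\le\|\xi\|^2+\delta^2/s^2+C\mathcal E$.*
2. *For one step, also $T\ge\|\xi\|^2+\delta^2/s^2-C\mathcal E$.*
3. *If $\delta=0$, then $\big|T-\|\xi\|^2\big|\le CN^2$ for every schedule.*
4. *$\mathbb E[(1+e^{-G})\mathcal E]\le C(\delta\sqrt H+H)$.*

**Remarks.** The proof is in Appendix A.3. The ambiguity $V$ can be as large as the signal $\delta^2$. Part 4 shows that its mean grows only linearly in $\delta$, because the noise usually breaks ties between distant components.

### 4.3 One-Step Optimality for Arbitrary Means

Let $\mathcal A_d(\Lambda)=\mathbb P(\chi_d'^2(\Lambda)>\chi_d^2)$ for independent noncentral and central chi-square variables. This function is strictly increasing. Define the anomaly strength and the error scale by

$$z:=\frac{\delta^2}{2s_1^2\sqrt d},\qquad \mathrm{Err}:=\kappa\,\mathbb E\min\{1,\sqrt z\}+\kappa^2 ,$$

where the expectation is over $(J,a)$.

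**Theorem 4.4 (AUROC of a mixture).** *For every dimension, mixture, anomaly and schedule,*

$$\big|\mathrm{AUROC}_{\Pi_1}-\mathbb E\mathcal A_d(\delta^2/s_1^2)\big|\le C\,\mathrm{Err},\qquad \mathrm{AUROC}_{\Pi}\le\mathbb E\mathcal A_d(\delta^2/s_\Pi^2)+C\,\mathrm{Err}.$$

*For $M\ge2$, the two main terms may be replaced by $\mathbb E\Phi(z)$ and $\mathbb E\Phi((1-\eta_\Pi)z)$.*

*Proof sketch (complete proof in Appendix A.4).* By Lemma 4.3(3), the normal score is close to Gaussian. The AUROC is therefore close to the mean of a smooth function of the anomalous score, which the other three parts control. □

**Theorem 4.5 (One-step optimality).** *There are $C,C_0$, depending only on $\sigma$, such that the following hold for every dimension, mixture, anomaly and schedule with $K\ge2$.*

1. *$\mathrm{AUROC}_{\Pi}\le\mathrm{AUROC}_{\Pi_1}+C\sqrt H/d^{1/4}$.*
2. *If $M\ge2$, then $\mathrm{AUROC}_{\Pi_1}-\mathrm{AUROC}_{\Pi}\ge\eta_\Pi\,\mathbb E[z\phi(z)]-C\,\mathrm{Err}$.*
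3. *The strict inequality $\mathrm{AUROC}_{\Pi_1}>\mathrm{AUROC}_{\Pi}$ holds whenever, almost surely,*

$$\min\{\sqrt z,\;e^{-z^2/2}\}>C_0\,\kappa/\eta_\Pi. \tag{3}$$

**Remarks.** The proof is in Appendix A.5. For $M=1$ we have $\kappa=0$, so (3) says only that $a\ne0$. By Proposition 4.1, this case is the whole of Theorem 4.7 of ODD.

For a fixed schedule and $H=o(\sqrt d)$, condition (3) eventually includes every fixed $z\in(0,\infty)$. It thus covers every limiting one-step AUROC $\Phi(z)$ strictly between $1/2$ and $1$. By part 2, the advantage of one step then stays bounded away from zero.

For anomalies with no preferred direction, the comparison extends beyond diffusion schedules.

**Corollary 4.6 (Comparison with all detectors).** *Let $M\ge2$, and let $a\neq0$ be rotation invariant and independent of $J$. Every measurable, possibly randomized, anomaly score has AUROC at most*

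$$\mathrm{AUROC}_{\Pi_1}+\frac1{2(1+\sigma^2)}+C\kappa .$$

**Remarks.** The proof is in Appendix A.5. Letting $\kappa\to0$ and then $\tau\to1$, one step becomes optimal among all detectors. This agrees with the preference for large $\tau$ reported in ODD.

## 5 The Limits of One-Step Optimality

Both results below use equal weights and a fixed anomaly vector.

**Theorem 5.1 (The rate is exact).** *There are $c,d_0$, depending only on $\sigma$, with the following property. For all $d\ge d_0$ and $H\ge\log2$, some mixture with at most $e^H$ components, some anomaly and some two-step schedule $\Pi$ satisfy*

$$\mathrm{AUROC}_\Pi-\mathrm{AUROC}_{\Pi_1}\ge c\min\{1,\sqrt H/d^{1/4}\}.$$

**Remarks.** The proof is in Appendix A.6. The anomaly lands midway between modes, where a single step occasionally averages them and reproduces the anomaly. A very short preliminary step breaks the tie and adds almost no leakage. In particular, the conclusion of ODD's theorem can already fail with two components.

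**Theorem 5.2 (The threshold is sharp for every schedule).** *Fix any schedule $\Pi$ with $K\ge2$.*

1. *There are $c,a_0,n_0>0$, depending on $\sigma$ and $\Pi$, such that for $n_0\le n\le\sqrt d$, some mixture with $3^n$ components and some anomaly with $\delta^2=na_0^2$ satisfy*
$$\mathrm{AUROC}_\Pi-\mathrm{AUROC}_{\Pi_1}\ge cn/\sqrt d.$$
2. *If $H_d/\sqrt d\to\infty$, there are mixtures with at most $e^{H_d}$ components and anomalies for which*
$$\mathrm{AUROC}_\Pi\to1,\qquad \mathrm{AUROC}_{\Pi_1}\to\tfrac12 .$$

**Remarks.** The proof is in Appendix A.7. The mean one-step score responds to a small shift only at second order. On a suitably skewed mixture, the mean multi-step score responds at first order. The gain is directional and changes sign with the anomaly.

The first constraint in (3) has the form $\delta^2>CH/\eta_\Pi^2$. Part 1 shows that its linear dependence on $H$ cannot be improved.

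## 6 Related Work

**Denoising steps in anomaly detection.** The closest work is ODD, from which we take the model, the leakage coefficient and the chi-square formula for one Gaussian. Boudaghi et al. (2026) give empirical evidence for one-step detection in time series. Zhang (2026) derives an exact recursion for the anomaly amplitude under an arbitrary denoiser. Javid et al. (2026) study the mean one-step error and show that posterior averaging can hide anomalies midway between two branches. Theorem 5.1 uses the same midpoint geometry. We know of no earlier AUROC comparison across schedules for mixtures with distinct means.

**Diffusion trajectories for mixtures.** Wan et al. (2025) and Cai et al. (2026) prove attraction of trajectories to local clusters. Iguchi & Fearnhead (2026) prove concentration of responsibilities when squared separations are of order $d$. Li et al. (2025) obtain separation-free sampling guarantees with logarithmic dependence on the number of components. These works concern generation rather than detection. Lemma 4.2 builds on the ascent property of mean shift (Comaniciu & Meer, 2002), its link to diffusion sampling (Chen et al., 2024), and the free-energy view of responsibilities (Neal & Hinton, 1998). The scale $\delta^2\asymp\sqrt d$ is classical in Gaussian signal detection (Ingster & Suslina, 2003).

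## 7 Conclusion

For equally weighted Gaussian mixtures, one step is asymptotically optimal, uniformly over means and anomalies, exactly when the number of modes is limited to $e^{o(\sqrt d)}$. Like ODD's theorem, our results concern the optimal velocity, Euler steps and a common isotropic covariance. For unequal weights, our bounds use the smallest weight rather than the number of components. The dependence of the constants on $\sigma$ has not been optimized.

## Appendix A: Proofs

We use two standard facts.

- **Gaussian integration by parts.** For standard Gaussian $\xi$ and a bounded smooth vector field $f$ with bounded derivative, $\mathbb E\langle\xi,f(\xi)\rangle=\mathbb E\operatorname{div}f(\xi)$.
- **Berry–Esseen.** The distribution function of a standardized sum of $n$ i.i.d. variables is uniformly within $\beta/\sqrt n$ of $\Phi$, where $\beta$ is the standardized third absolute central moment of one summand.

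### A.1 Proof of Lemma 2.1

The posterior mean of the clean sample at step $k$ is $(y_k+\sigma_k^2m_k)/\nu_k$. The Euler update therefore reads

$$y_{k+1}=\frac{\sigma_{k+1}}{\sigma_k}y_k+\Big(1-\frac{\sigma_{k+1}}{\sigma_k}\Big)\frac{y_k+\sigma_k^2m_k}{\nu_k}=q_ky_k+(1-q_k)m_k,$$

with $0<q_k<1$. Dividing by $\ell_{k+1}$ gives $y_{k+1}/\ell_{k+1}=y_k/\ell_k+(\rho_{k+1}-\rho_k)m_k$. Summing proves the identity in (1).

The inequalities in (1) follow by multiplying the bounds

$$\nu_{k+1}\le1+\sigma_k\sigma_{k+1}\le\sqrt{\nu_k\nu_{k+1}}.$$

The first bound is strict exactly when $\sigma_{k+1}>0$. Since $\nu_K=1$, we get $\sqrt\nu-1\le\rho_K\le\sigma^2$, with $\rho_K=\sigma^2$ exactly when $K=1$. This proves the claims about $\theta$.

Set $\xi=(Z-\theta\epsilon)/s$ and $\xi'=(\theta Z+\epsilon)/s$, which are independent standard Gaussians. By (1),

$$x-y_K=(1-\ell_K)(s\xi+u-\bar m).$$

Also $\zeta=\alpha\xi+\alpha'\xi'$ with $\alpha'=(\theta+\sigma)/s$, and comparing variances gives $\alpha^2+\alpha'^2=\nu$. Finally, $\theta\sigma\ge1$ gives $\alpha\le0$ and $\alpha'\ge1$. □

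### A.2 Proof of Lemma 4.2

Let $\omega_k=\nu_k/\ell_k$. For a probability vector $p$, define

$$F_k(p)=\sum_jp(j)\big(g_j+\rho_k\|\mu_j-\bar m_k\|^2\big)+2\omega_k\,\mathrm{KL}(p\|w).$$

By (1), $\|y_k-\mu_j\|^2/\ell_k$ equals $g_j+\rho_k\|\mu_j-\bar m_k\|^2$ plus a term independent of $j$. Hence $F_k(p)-F_k(p_k)=2\omega_k\mathrm{KL}(p\|p_k)$, so $p_k$ minimizes $F_k$. Write

$$f_k=F_k(p_k),\qquad L_k=\mathrm{KL}(p_k\|w)\in[0,H],\qquad B_k=\sum_jp_k(j)\|\mu_j-\bar m_k\|^2 .$$

Then $B_0=V$ and $\sum_jp_k(j)g_j\le f_k$. Testing $F_0$ on a point mass at a mean nearest to $y$ gives $f_0\le2\nu H$, which proves the first claim.

Direct calculation gives

$$\rho_{k+1}-\rho_k=\frac{\sigma_k(\sigma_k-\sigma_{k+1})}{\nu_k\ell_{k+1}},\qquad \omega_k-\omega_{k+1}=r_k(\rho_{k+1}-\rho_k),\qquad r_k:=\frac{\nu_k\sigma_{k+1}}{\sigma_k}\in[0,\nu].$$

In particular, $\omega_0-\omega_k\le\nu\rho_k$.

The point $\bar m_{k+1}$ lies on the segment from $\bar m_k$ to $m_k$, the mean under $p_k$. So $\sum_jp_k(j)\|\mu_j-\bar m_{k+1}\|^2\le B_k$, and

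$$f_{k+1}\le F_{k+1}(p_k)\le f_k+(\rho_{k+1}-\rho_k)(B_k-2r_kL_k). \tag{4}$$

Testing the initial functional on $p_k$ gives

$$f_0\le F_0(p_k)\le f_k-\rho_kB_k+2\nu\rho_kL_k. \tag{5}$$

For $k\ge1$, set $\Psi_k=(f_k-f_0)/\rho_k$. By (4), $\Psi_1\le V$. By (5), $B_k\le\Psi_k+2\nu L_k$. Substituting this into (4) yields

$$\Psi_{k+1}\le\Psi_k+2H(\nu-r_k)\frac{\rho_{k+1}-\rho_k}{\rho_{k+1}}=\Psi_k+2H(\nu-r_k)\frac{1-q_k}{1-\ell_{k+1}}.$$

Now $r_k=\sigma_{k+1}/\sigma_k+\sigma_k\sigma_{k+1}\ge\nu\sigma_{k+1}^2/\sigma^2$. Together with (1), this gives

$$\nu-r_k\le\frac{\nu}{\sigma^2}(\nu-\nu_{k+1})\le\frac{\nu^2}{\sigma^2}(1-\ell_{k+1}^2)\le\frac{2\nu^2}{\sigma^2}(1-\ell_{k+1}).$$

Since $\sum_k(1-q_k)\le\log(1/\ell_K)\le\log\nu\le\sigma^2$, summation gives $\Psi_k\le V+4\nu^2H$. Using $\rho_k\le\sigma^2$, we conclude that

$$f_k\le2\nu H+\sigma^2(V+4\nu^2H)\le\sigma^2V+4\nu^3H.\qquad\square$$

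### A.3 Proof of Lemma 4.3

Let $\delta_j=\|u-\mu_j\|$ and $R_k^2=\sum_jp_k(j)\delta_j^2$. Since $|\langle e_j,\zeta\rangle|\le\sqrt\nu N$,

$$\big|\|y-\mu_j\|^2-\|\zeta\|^2-\delta_j^2\big|\le2\sqrt\nu N\delta_j .$$

Average the lower estimate under $p_k$, and use the upper estimate at a mean nearest to $u$. This gives

$$R_k^2\le\delta^2+2\sqrt\nu N(\delta+R_k)+\sum_jp_k(j)g_j. \tag{6}$$

At $k=0$, Lemma 4.2 and (6) give $R_0\le C(\delta+N)$. Since $V\le R_0^2$, they then give $R_k\le C(\delta+N)$ for every $k$. Inserting this into (6) yields $R_k^2\le\delta^2+C\mathcal E$.

The prototype is a convex combination of the $m_k$, so

$$\|u-\bar m\|\le\max_kR_k,\qquad |\langle\xi,u-\bar m\rangle|\le N\max_kR_k .$$

Expanding (2) proves parts 1 and 3. For one step, $\|u-\bar m\|^2=R_0^2-V\ge\delta^2-V$, which proves part 2.

For part 4, the Jacobian of $y\mapsto m_0$ is $\mathrm{Cov}_{p_0}(\mu)/\nu$, with trace $V/\nu$. Integrate by parts in $\xi'$ with $\xi$ fixed:

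$$\frac{\alpha'}{\nu}\,\mathbb E[V\mid\xi]=\mathbb E[\langle\xi',m_0-u\rangle\mid\xi]\le\mathbb E[NR_0\mid\xi].$$

As $\alpha'\ge1$, we get $\mathbb E[\mathcal E\mid\xi]\le C\,\mathbb E[\delta N+N^2\mid\xi]$.

Each maximum in $N$ exceeds $r$ with probability at most $2Me^{-r^2/2}$, and $\log2\le\log M\le H$. Thus $\mathbb EN^4\le CH^2$. With $r=4/\sqrt{2d}$, the chi-square moment generating function gives

$$\mathbb Ee^{-2G}=e^{(d/2)(r-\log(1+r))}\le e^{dr^2/4}=e^2 .$$

Since $G$ is a function of $\xi$, conditioning and Cauchy–Schwarz prove part 4. □

### A.4 Proof of Theorem 4.4

For $M=1$ we have $\bar m=\mu_1$, and (2) gives both formulas with equality and no error. For $\kappa\ge1$ the claims are trivial. So assume $M\ge2$ and $\kappa<1$, and note that $d^{-1/2}\le C\kappa^2$. Write $\hat T=(T-d)/\sqrt{2d}$.

**Step 1: normal samples.** Condition on $J$. The center is a mean, so Lemma 4.3(3) applies. Define $\tilde N$ like $N$, with $\xi$ replaced by $2\sqrt d\,\xi/\|\xi\|$. The norm and direction of $\xi$ are independent. Hence $\tilde N$ is independent of $G$, and

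$$d\,\mathbb E\max_j\langle e_j,\xi/\|\xi\|\rangle^2=\mathbb E\max_j\langle e_j,\xi\rangle^2\le CH. \tag{7}$$

It follows that $\mathbb E\tilde N^2\le CH$. Outside the event $\|\xi\|^2>4d$, which has probability at most $1/d$, we have $N\le\tilde N$ and so $|\hat T-G|\le C\tilde N^2/\sqrt d$.

Apply Berry–Esseen to $G$, conditionally on $\tilde N$. The distribution function of $\hat T$ is then uniformly within $C\kappa^2$ of $\Phi$. The same holds for its left limits, and after averaging over $J$. Writing $\hat T^A$ for the anomalous score, we obtain

$$\big|\mathrm{AUROC}_\Pi-\mathbb E\Phi(\hat T^A)\big|\le C\kappa^2. \tag{8}$$

**Step 2: anomalous samples.** For $r\in\mathbb R$ and $b,h\ge0$, we claim that

$$\Phi(r+b+h)-\Phi(r+b-h)\le\frac{4h(1+e^{-r})}{1+b}. \tag{9}$$

If $b\le1$, use $\phi\le1$. If $b>1$ and $h>b/2$, the right side exceeds one. Otherwise, $\phi(t)\le e^{-t}$ bounds the left side by $2he^{-r-b/2}$, which proves (9).

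Condition on $u$, and take $b=\delta^2/(s^2\sqrt{2d})$ and $h=C\mathcal E/\sqrt{2d}$. By Lemma 2.1, $b\asymp z$. By Lemma 4.3, $\hat T^A\le G+b+h$, and for one step also $\hat T^A\ge G+b-h$. By (9) and Lemma 4.3(4),

$$\mathbb E\big[\Phi(G+b+h)-\Phi(G+b-h)\big]\le C\,\frac{\kappa\sqrt b+\kappa^2}{1+b}\le C\big(\kappa\min\{1,\sqrt z\}+\kappa^2\big).$$

Berry–Esseen gives $\mathbb E\Phi(G+b)=\Phi(b/\sqrt2)+O(d^{-1/2})$, and $b/\sqrt2=(1-\eta_\Pi)z$. Averaging over $u$ and using (8) proves the theorem with the main terms written through $\Phi$.

**Step 3: the chi-square form.** Let $r=\Lambda/(2\sqrt d)$. Spread the noncentrality equally over the coordinates. Then $\chi_d'^2(\Lambda)-\chi_d^2$ is a sum of $d$ i.i.d. terms with uniformly bounded standardized third absolute moment. The sum has mean $\Lambda$ and variance $4(d+\Lambda)$. Thus

$$\mathcal A_d(\Lambda)=\Phi(r')+O(d^{-1/2}),\qquad r'=\frac{r}{\sqrt{1+2r/\sqrt d}}.$$

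Moreover,

$$0\le\Phi(r)-\Phi(r')\le\frac{r^2}{\sqrt d}\,\phi\Big(\frac r{\sqrt{1+2r}}\Big)\le\frac C{\sqrt d}.$$

So the two forms of the main terms differ by $O(\kappa^2)$. □

### A.5 Proofs of Theorem 4.5 and Corollary 4.6

**Theorem 4.5.** Part 1 is trivial for $\kappa\ge1$. Otherwise it follows from Theorem 4.4, since $s_\Pi>s_1$ and $\mathrm{Err}\le2\kappa$. Part 2 follows from $\Phi(z)-\Phi((1-\eta_\Pi)z)\ge\eta_\Pi z\phi(z)$.

For $M=1$, part 3 follows from the strict monotonicity of $\mathcal A_d$. Let $M\ge2$ and $C_0\ge1$. Condition (3) gives $\kappa\le\min\{1,\sqrt z\}$. Treating $z\le1$ and $z>1$ separately, it also gives

$$\eta_\Pi z\phi(z)\ge\phi(1)\,C_0\,\kappa\min\{1,\sqrt z\}.$$

Hence $\eta_\Pi\mathbb E[z\phi(z)]\ge\phi(1)C_0\,\mathrm{Err}/2$. For large $C_0$, part 2 gives a strictly positive gap. □

**Corollary 4.6.** We may assume $\kappa<1$. Reveal $J$ to the detector, which can only help. It must then distinguish $Z$ from $Z+a$. By rotation invariance, the likelihood ratio at a point of norm $r$ is $\mathbb E[e^{-\|a\|^2/2}\cosh(ra_1)]$, which increases with $r$. By the Neyman–Pearson lemma, thresholding the norm is most powerful at every level. Every score therefore has AUROC at most $\mathbb E\mathcal A_d(\|a\|^2)$.

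Let $X$ be the largest squared cosine between $a$ and a nonzero vector $\mu_j-\mu_J$, with $X=0$ if there is none. Then $\|a\|^2(1-X)\le\delta^2\le\|a\|^2$, and $\mathbb EX\le CH/d$ by (7).

Concavity of $\Phi$ on $[0,\infty)$ gives $\Phi(r)-\Phi(tr)\le(1-t)/2$ for $r\ge0$ and $t\in[0,1]$. Take $r=\|a\|^2/(2\sqrt d)$ and $t=\delta^2/(s_1^2\|a\|^2)$. Then $tr=z$ and $1-t\le X+1/\nu$. Step 3 above and Theorem 4.4 finish the proof. □

### A.6 Proof of Theorem 5.1

**Product construction.** Take a one-dimensional mixture $P$ and a shift $a_0$. Let $D_\Pi$ be the difference between independent anomalous and normal values of (2) in this one-dimensional problem. For $n\le d/2$, use the data law $P^{\otimes n}\otimes\mathcal N(0,I_{d-n})$ and shift each of the first $n$ coordinates by $a_0$.

The responsibilities factorize, so the Euler updates act coordinatewise. The score difference is a sum of $n$ independent copies of $D_\Pi$ and an independent difference of two independent $\chi^2_{d-n}$ variables. Apply Berry–Esseen to the latter, and then Taylor's theorem to $\Phi$ around the mean of the former. With an absolute constant $C$,

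$$\Big|\mathrm{AUROC}_\Pi-\Phi\Big(\frac{n\,\mathbb ED_\Pi}{2\sqrt{d-n}}\Big)\Big|\le C\Big(\frac{n\operatorname{Var}D_\Pi}{d}+\frac1{\sqrt d}\Big). \tag{10}$$

**One coordinate.** Let $P=\frac12\mathcal N(-\Delta,1)+\frac12\mathcal N(\Delta,1)$ and $a_0=\Delta$. Let $\Pi$ be the two-step schedule with $\sigma_1=\sigma-\Delta^{-3/2}$. All limits in this part are as $\Delta\to\infty$. We have

$$1-q_0=(\sigma/\nu)\Delta^{-3/2},\qquad \rho_1/\rho_2\to0,\qquad s_\Pi^{-2}=s_1^{-2}+O(\Delta^{-3/2}).$$

Here $m_k=\Delta\tanh(\Delta y_k/\nu_k)$. The state $y_1$ has the sign of $y$, and $|y_1|/\nu_1\ge q_0|y|/\nu_1\ge|y|/\nu$. So for both schedules, $\bar m$ has the sign of $y$ and $|m_0|\le|\bar m|\le\Delta$.

Normal centers are $\pm\Delta$. Anomalous centers are $0$ and $2\Delta$, with equal probability. If $|u|\ge\Delta$, then

$$|\bar m-\Delta\operatorname{sgn}u|\le2\Delta e^{-\Delta^2/\nu}$$

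outside the event $|\zeta|>\Delta/2$, which has probability at most $2e^{-\Delta^2/(8\nu)}$. Up to $o(1)$ in $L^2$, therefore, $T=\xi^2$ for $u=\pm\Delta$, and $T=(\xi+\Delta/s)^2$ for $u=2\Delta$.

For $u=0$ we have $y=\zeta$ and

$$T=\xi^2-\frac{2\xi\bar m}{s}+\frac{\Delta^2-W}{s^2},\qquad 0\le W:=\Delta^2-\bar m^2\le\Delta^2\operatorname{sech}^2(\Delta\zeta/\nu).$$

The cross moment $\mathbb E[\xi\bar m]=(\alpha/\nu)\mathbb E[\zeta\bar m]$ is zero for one step and nonpositive for two.

To evaluate $\mathbb EW$, substitute $\zeta=\nu r/\Delta$ and use dominated convergence, with a multiple of $\operatorname{sech}^2r$ as the dominating function. For one step, $W/\Delta^2=\operatorname{sech}^2r$, so $\mathbb EW/\Delta\to\sqrt{2\nu/\pi}$. For two steps and each $r\ne0$,

$$\Delta|y_1|\ge(1-q_0)\Delta^2|\tanh r|\to\infty .$$

The weight $\rho_1/\rho_2$ of $m_0$ in $\bar m$ tends to zero. Hence $W/\Delta^2\to0$, and $\mathbb EW=o(\Delta)$.

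With $c_1=s_1^{-2}\sqrt{\nu/(2\pi)}$, we have shown that

$$\mathbb ED_{\Pi_1}=\Delta^2/s_1^2-c_1\Delta+o(\Delta),\qquad \mathbb ED_\Pi\ge\Delta^2/s_1^2-o(\Delta).$$

Since $\mathbb EW^2\le\Delta^2\,\mathbb EW$, both anomalous centers satisfy $\mathbb E(T-\Delta^2/s^2)^2\le C\Delta^3$. So both $D_{\Pi_1}$ and $D_\Pi$ have variance at most $C\Delta^3$.

**Choice of parameters.** Let $n\Delta^2=\gamma\sqrt d$ with $\gamma\le1$. For large $\Delta$, the one-step argument of $\Phi$ in (10) lies in $[0,1]$. Thus

$$\mathrm{AUROC}_\Pi-\mathrm{AUROC}_{\Pi_1}\ge\frac{n\Delta}{\sqrt d}\Big(c-C\gamma-\frac C\Delta\Big).$$

Fix $\gamma$ small and $\Delta_0$ large, so that this holds with a bracket of at least $c/2$ for all $\Delta\ge\Delta_0$. Choose

$$n=\min\big\{\lfloor H/\log2\rfloor,\ \lfloor\gamma\sqrt d/\Delta_0^2\rfloor\big\}.$$

For $d\ge d_0$ we have $1\le n\le d/2$ and $\Delta\ge\Delta_0$. The mixture has $2^n\le e^H$ components. The gain is at least $(c/2)\sqrt{\gamma n}/d^{1/4}$, which is of order $\min\{1,\sqrt H/d^{1/4}\}$. □

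### A.7 Proof of Theorem 5.2

Constants in this proof may depend on $\Pi$. Let $U$ be uniform on $\{-2,-1,3\}$, so that $\mathbb EU=0$, $\mathbb EU^2=14/3$ and $\mathbb EU^3=6$. Let $P$ be the law of $bU+Z$, for a small $b>0$ fixed below. In the product construction, put $\psi_\Pi(a_0)=\mathbb ED_\Pi$.

The function $y\mapsto\bar m(y)$ is bounded and smooth, with bounded derivatives. So $\psi_\Pi$ is smooth, $\psi_\Pi(0)=0$, and $\operatorname{Var}D_\Pi$ is bounded for $|a_0|\le1$. The same holds for $\Pi_1$.

**One step has zero slope.** The one-step reconstruction $\hat x(y)$ is the posterior mean, so it minimizes mean squared error on normal data (Proposition 4.1 of ODD). The mean anomalous score is the mean squared error, on normal data, of the competing estimator $\hat x(y+a_0)-a_0$. Hence $\psi_{\Pi_1}\ge0$, and so $\psi_{\Pi_1}(a_0)=O(a_0^2)$.

**Several steps have positive slope.** Differentiate (2) in the shift and integrate by parts in $\xi$. With $\bar m$ and its derivatives evaluated at $y=bU+\zeta$,

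$$\begin{aligned}\frac{s^2}2\psi_\Pi'(0)&=\mathbb E\big[(s\xi+bU-\bar m)(1-\bar m')\big]\\&=-\mathbb E\bar m+(\theta\sigma-1)\,\mathbb E\bar m''-\mathbb E\big[(bU-\bar m)\bar m'\big].\end{aligned} \tag{11}$$

We expand in $b$. At a given state $y_k$, with expectations over $U$ alone,

$$m_k=b\,\frac{\mathbb E\big[Ue^{(bUy_k-b^2U^2/2)/\nu_k}\big]}{\mathbb E\,e^{(bUy_k-b^2U^2/2)/\nu_k}}=\frac{14b^2y_k}{3\nu_k}+\frac{3b^3(y_k^2-\nu_k)}{\nu_k^2}+O(b^4).$$

Every partial derivative of this softmax average in $(b,y_k)$ is polynomially bounded in $y_k$, uniformly for $|b|\le1$. The finitely many Euler steps preserve this property. Each remainder $O(b^i)$ below, together with its first two $y$-derivatives, is therefore bounded by $Cb^i(1+|y|)^C$ and may be integrated.

By (1), $y_k=\ell_ky+O(b^2)$. With $\beta_k=(\rho_{k+1}-\rho_k)/\rho_K>0$ and a constant $c_2$,

$$\bar m(y)=c_2b^2y+3b^3\sum_k\beta_k\frac{\ell_k^2y^2-\nu_k}{\nu_k^2}+O(b^4).$$

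We have $\mathbb Ey=0$ and $\mathbb Ey^2=\nu+O(b^2)$. The last term of (11) is $O(b^4)$, because $\mathbb EU=0$. Hence

$$\frac{s^2}2\psi_\Pi'(0)=3b^3\sum_k\frac{\beta_k}{\nu_k^2}\Big[(\nu_k-\nu\ell_k^2)+2(\theta\sigma-1)\ell_k^2\Big]+O(b^4).$$

By Lemma 2.1, $\nu_k\ge\nu\ell_k^2$, and $\theta\sigma>1$ since $K\ge2$. Every summand is positive. We can therefore fix $b>0$ with $\psi_\Pi'(0)>0$.

**Part 1.** Fix $a_0\in(0,b/2)$ with $\psi_\Pi(a_0)>\psi_{\Pi_1}(a_0)$. The nearest mean to each shifted center is the original mean, so $\delta^2=na_0^2$. For $n\le\sqrt d$, the arguments of $\Phi$ in (10) are bounded. The gain is thus at least $(cn-C)/\sqrt d$, which proves the claim for $n\ge n_0$.

**Part 2.** Take

$$n=\min\{\lfloor H_d/\log3\rfloor,\lfloor d^{3/4}\rfloor\},\qquad a_0=(\sqrt d/n)^{2/3}.$$

Then $n/d\to0$, $a_0\to0$, $na_0/\sqrt d\to\infty$ and $na_0^2/\sqrt d\to0$. The error in (10) tends to zero. The argument of $\Phi$ tends to $+\infty$ for $\Pi$ and to $0$ for $\Pi_1$. □
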